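\documentclass{scrartcl}
\KOMAoptions{paper=letter}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\neglit}[1]{\overline{#1}}

\title{A Short Proof That Finding Weak Saddles\\ in Zero-Sum Games Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shapley's weak saddles extend saddle points from single actions to sets of actions. Brandt, Brill, and Suksompong recently proved that finding one is $\NP$-hard under polynomial-time Turing reductions, both in win-lose games and in symmetric win-lose-tie games. Their proof depends on the ordinal minimax theorem. This note gives a shorter, self-contained proof of both results that does not use that theorem. A chain of two inequalities shows that if every column is beaten by some row, then every weak saddle contains a smallest set of rows that together beat all columns. In our games, such a set encodes a satisfying assignment of a given formula whenever there is one.
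\end{abstract}

\section{Introduction}

A zero-sum game need not have a saddle point in pure actions. \citet{Shap64} therefore considered pairs of action \emph{sets}. Such a pair is a \emph{weak generalized saddle point} (weak GSP) if, as long as the opponent keeps to her set, each action of a player is weakly dominated by one in the player's own set. The inclusion-minimal weak GSPs are the \emph{weak saddles}. A game may have many of them, but by the \emph{ordinal minimax theorem} of \citet{BBS16}, they are interchangeable and induce the same subgame up to a permutation of rows and columns. Weak saddles can be found in polynomial time in symmetric zero-sum games whose only ties are on the diagonal \citep{BBFH09}, while the problem is $\NP$-hard in general two-player games \citep{BBFH11}.

The complexity for zero-sum games was settled by \citet{BBS26}, who proved $\NP$-hardness under Turing reductions for win-lose games and for symmetric win-lose-tie games. For each class, they turn a satisfying assignment into a weak GSP, prove that this weak GSP is minimal, and then use the ordinal minimax theorem to draw conclusions about all other weak saddles. In the symmetric case, they need both interchangeability and equivalence, a characterization of the weak saddles of symmetric games, and two case analyses.

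We give a direct proof of their theorem (Theorem~\ref{thm:main}). Call a set of rows a \emph{hitting set} if every column is beaten by one of its members. If a game has a hitting set, then the row set of every weak GSP contains a hitting set of minimum size (Lemma~\ref{lem:hit}). For a satisfiable formula, this places a satisfying assignment inside every weak saddle of our games. It then suffices to exhibit a weak GSP inside the saddle whose only row literals are those of this assignment. We never compare two weak saddles, and we never have to verify that a weak GSP is minimal. For the symmetric case, we also use a new weak tournament, which arranges the variables along a cycle so that its hitting sets can be read off directly. The only outside result we need is the $\NP$-completeness of \prob{Sat} \citep{Cook71}.

Several ingredients come from earlier work. Our win-lose game is that of \citet{BBS26} with the players exchanged, and the algorithm behind the upper bound is theirs. The two inequalities in the proof of Lemma~\ref{lem:hit} occur in the proof of the ordinal minimax theorem and in Lemma~1 of \citet{BBS26}. In our terms, the latter says that the row set of a weak GSP of a win-lose game is itself a hitting set, provided one exists; what we add is control over the size. The maps in Lemma~\ref{lem:hit}(i) form what is known as a Tukey morphism, and the step from (i) to (ii) is the standard fact that these morphisms preserve dominating families (\citealp{Blas10}; \citealp[Proposition~1.2]{BCE23}).

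\section{Preliminaries}

A \emph{zero-sum game} is a finite matrix $(a_{r,c})_{r\in\R,c\in\C}$ of rational payoffs, which the row player wants to be large and the column player wants to be small. Row $r$ \emph{beats} column $c$ if $a_{r,c}>0$, and it \emph{loses against} $c$ if $a_{r,c}<0$. A \emph{hitting set} is a set $D\subseteq\R$ such that every column is beaten by some row in $D$.

Let $R\subseteq\R$ and $C\subseteq\C$ be nonempty. Row $r'$ \emph{dominates} row $r$ on $C$ if $a_{r',c}\ge a_{r,c}$ for all $c\in C$. Column $c'$ \emph{dominates} column $c$ on $R$ if $a_{r,c'}\le a_{r,c}$ for all $r\in R$. No inequality has to be strict, so every action dominates itself. The product $R\times C$ is a \emph{weak GSP} if every row is dominated on $C$ by a row in $R$ (the \emph{row condition}) and every column is dominated on $R$ by a column in $C$ (the \emph{column condition}). A \emph{weak saddle} is an inclusion-minimal weak GSP. Every game has one, because $\R\times\C$ is a weak GSP.

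The payoffs of a \emph{win-lose game} lie in $\{0,1\}$, and those of a \emph{win-lose-tie game} lie in $\{-1,0,1\}$. A game is \emph{symmetric} if $\R=\C$ and $a_{x,y}=-a_{y,x}$ for all actions $x,y$. In a symmetric game, $a_{x,c'}\le a_{x,c}$ holds exactly when $a_{c',x}\ge a_{c,x}$. Thus, the column condition for $R\times C$ is the row condition for $C\times R$, and if one of these products is a weak GSP, so is the other. A symmetric win-lose-tie game is specified by saying which actions beat which, that is, by a \emph{weak tournament}.

\section{Results}\label{sec:results}

\prob{FindWeakSaddle} takes a zero-sum game as input and asks for any one of its weak saddles.

The upper bound is immediate. A weak GSP $R\times C$ that minimizes $|R|+|C|$ is inclusion-minimal, and the question whether some weak GSP has $|R|+|C|\le k$ is in $\NP$. By binary search over $k$, a weak saddle can therefore be found with logarithmically many calls to an $\NP$ oracle that supplies witnesses. If $\Ptime=\NP$, then both the answers and the witnesses can be computed in polynomial time.

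Both hardness proofs rest on the following lemma.

\begin{lemma}\label{lem:hit}
Let $R\times C$ be a weak GSP of a zero-sum game.
\begin{enumerate}
\item[(i)] There are maps $f\colon\R\to R$ and $g\colon\C\to C$ such that, whenever a row $r$ beats $g(c)$, the row $f(r)$ beats $c$.
\item[(ii)] If the game has a hitting set $D$, then $R$ contains a hitting set of size at most $|D|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $f(r)\in R$ dominating $r$ on $C$, and choose $g(c)\in C$ dominating $c$ on $R$. Then
\[
a_{r,g(c)}\le a_{f(r),g(c)}\le a_{f(r),c},
\]
which proves (i). For any column $c$, some $r\in D$ beats $g(c)$, and so $f(r)$ beats $c$. Hence $f(D)\subseteq R$ is a hitting set, which proves (ii).
\end{proof}

We reduce from \prob{Sat}. Consider a formula $\varphi$ in conjunctive normal form with variables $x_1,\dots,x_n$, where $n\ge2$. Write $L$ for the set of its $2n$ literals and $\K$ for its set of clauses, each viewed as a subset of $L$. We assume that $\K$ includes the \emph{variable clauses}
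\[
\V=\{V_1,\dots,V_n\},\qquad V_i=\{x_i,\neglit{x}_i\}.
\]
These are tautologies, so adding them does not affect satisfiability. An assignment is represented by its set of $n$ true literals. Since the variable clauses are pairwise disjoint,
\begin{equation}\label{eq:sat}
\text{\emph{a set of at most $n$ literals meets every clause if and only if it is a satisfying assignment.}}
\end{equation}

\subsection{Win-Lose Games}

\paragraph{The game $B_\varphi$.} The rows are the literals and the columns are the clauses. We set $a_{\ell,K}=1$ if $\ell\in K$ and $a_{\ell,K}=0$ otherwise (see Figure~\ref{fig:bin}). By \eqref{eq:sat}, the hitting sets of size at most $n$ are exactly the satisfying assignments.

\begin{figure}[tb]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
 & $V_1$ & $V_2$ & $V_3$ & $K_1$ & $K_2$\\
\midrule
$x_1$ & \cellcolor{gray!30}$1$ & \cellcolor{gray!30}$0$ & \cellcolor{gray!30}$0$ & $1$ & $0$\\
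$\neglit{x}_1$ & $1$ & $0$ & $0$ & $0$ & $0$\\
$x_2$ & $0$ & $1$ & $0$ & $1$ & $0$\\
$\neglit{x}_2$ & \cellcolor{gray!30}$0$ & \cellcolor{gray!30}$1$ & \cellcolor{gray!30}$0$ & $0$ & $1$\\
$x_3$ & \cellcolor{gray!30}$0$ & \cellcolor{gray!30}$0$ & \cellcolor{gray!30}$1$ & $0$ & $0$\\
$\neglit{x}_3$ & $0$ & $0$ & $1$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{The game $B_\varphi$ for the clauses $K_1=\{x_1,x_2\}$ and $K_2=\{\neglit{x}_2,\neglit{x}_3\}$ together with the three variable clauses. One weak saddle is shaded. Its rows form a satisfying assignment.}
\label{fig:bin}
\end{figure}

\begin{theorem}\label{thm:bin}
If $\varphi$ is satisfiable and $R\times C$ is a weak saddle of $B_\varphi$, then $R$ is a satisfying assignment.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hit}(ii), $R$ contains a satisfying assignment $T$. By Lemma~\ref{lem:hit}(i), $\ell\in g(V_i)$ implies $f(\ell)\in V_i$, so the clauses $g(V_1),\dots,g(V_n)$ are pairwise disjoint. Let $C'\subseteq C$ consist of these clauses. Each of them meets $T$, and $|T|=n$, so the payoffs on $T\times C'$ form an $n\times n$ permutation matrix.

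Every row of the game has at most one $1$ in the columns $C'$, since these clauses are disjoint. It is therefore dominated on $C'$ by a row in $T$. Every column of the game has at least one $1$ in the rows $T$, since $T$ is satisfying. It is therefore dominated on $T$ by a column in $C'$. Thus $T\times C'$ is a weak GSP contained in $R\times C$, and minimality gives $R=T$.
\end{proof}

\subsection{Symmetric Win-Lose-Tie Games}

\paragraph{The game $S_\varphi$.} The actions are the literals and the clauses. Indices are taken modulo $n$.
\begin{itemize}
\item Each literal beats the clauses that contain it.
\item Each variable clause $V_i$ beats the literals $x_{i+1}$ and $\neglit{x}_{i+1}$.
\end{itemize}
All remaining pairs tie (see Figure~\ref{fig:sym}). As $n\ge2$, no two actions beat each other, so these rules define a symmetric win-lose-tie game.

The literals of $x_{i+1}$ are beaten only by $V_i$, and a clause is beaten only by its own literals. Hence, a set of actions is a hitting set if and only if it includes $\V$ and its literals meet every clause. By \eqref{eq:sat}, the hitting sets of size at most $2n$ are exactly the sets $\V\cup T$ with $T$ a satisfying assignment.

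\begin{figure}[tb]
\centering
\begin{tikzpicture}[x=3em,y=2.4em,
  lit/.style={circle,draw,minimum size=1.9em,inner sep=0pt},
  cl/.style={rectangle,draw,minimum size=1.9em,inner sep=0pt},
  sad/.style={fill=gray!30},
  win/.style={-{Latex[length=0.6em]},semithick}]
\node[lit,sad] (p1) at (0,0.7) {$x_1$};
\node[lit] (n1) at (0,-0.7) {$\neglit{x}_1$};
\node[cl,sad] (v1) at (1.5,0) {$V_1$};
\node[lit] (p2) at (3,0.7) {$x_2$};
\node[lit,sad] (n2) at (3,-0.7) {$\neglit{x}_2$};
\node[cl,sad] (v2) at (4.5,0) {$V_2$};
\node[lit,sad] (p3) at (6,0.7) {$x_3$};
\node[lit] (n3) at (6,-0.7) {$\neglit{x}_3$};
\node[cl,sad] (v3) at (7.5,0) {$V_3$};
\node[cl] (k1) at (1.5,1.5) {$K_1$};
\node[cl] (k2) at (4.5,-1.5) {$K_2$};
\foreach \s/\t in {p1/v1,n1/v1,v1/p2,v1/n2,p2/v2,n2/v2,v2/p3,v2/n3,p3/v3,n3/v3,p1/k1,p2/k1,n2/k2,n3/k2}
  \draw[win] (\s) -- (\t);
\draw[win,rounded corners] (v3) -- (7.5,2.3) -- (0,2.3) -- (p1);
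\draw[win,rounded corners] (v3) -- (7.5,-2.3) -- (0,-2.3) -- (n1);
\end{tikzpicture}
\caption{The game $S_\varphi$ for the formula of Figure~\ref{fig:bin}. An arc from $x$ to $y$ means that $x$ beats $y$, and nonadjacent actions tie. The shaded actions form the hitting set $\V\cup\{x_1,\neglit{x}_2,x_3\}$.}
\label{fig:sym}
\end{figure}

\begin{theorem}\label{thm:sym}
If $\varphi$ is satisfiable and $R\times C$ is a weak saddle of $S_\varphi$, then $R=\V\cup T$ and $C=\V\cup T'$ for some satisfying assignments $T$ and $T'$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hit}(ii), applied to $R\times C$ and to $C\times R$, gives satisfying assignments $T$ and $T'$ with $\V\cup T\subseteq R$ and $\V\cup T'\subseteq C$. By minimality, it suffices to show that $(\V\cup T)\times(\V\cup T')$ is a weak GSP. We check the row condition. The column condition then follows by exchanging $T$ and $T'$.

The two literals of a variable have the same payoffs against $\V\cup T'$, and one of them lies in $T$. A clause $K\notin\V$ beats nothing and loses against some $t\in K\cap T'$. If $t\in V_i$, then $t$ is the only action in $\V\cup T'$ against which $V_i$ loses. So $V_i$ dominates $K$ on $\V\cup T'$.
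\end{proof}

The theorem of \citet[Theorem~3]{BBS26} follows.

\begin{theorem}\label{thm:main}
Under polynomial-time Turing reductions, \prob{FindWeakSaddle} is $\NP$-hard when restricted to win-lose games, and also when restricted to symmetric win-lose-tie games. On arbitrary zero-sum games, it admits a polynomial-time algorithm if and only if $\Ptime=\NP$.
\end{theorem}

\begin{proof}
Given $\varphi$, build $B_\varphi$ or $S_\varphi$ in polynomial time and ask the oracle for a weak saddle $R\times C$. Accept if and only if $R\cap L$ is a satisfying assignment. An unsatisfiable formula is never accepted, and a satisfiable one is always accepted by Theorem~\ref{thm:bin} or Theorem~\ref{thm:sym}, respectively. This proves both hardness claims, and it shows that a polynomial-time algorithm for \prob{FindWeakSaddle} implies $\Ptime=\NP$. The converse was shown at the start of Section~\ref{sec:results}.
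\end{proof}

\end{document}
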